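# One-Attacker Reach-Avoid Games with Faster, Delayed Defenders: Exact Value up to a Sharp Delay Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study reach-avoid games in $\mathbb R^n$, $n\ge2$, in which an attacker faces faster defenders, each observing it with a constant delay. Each defender rests during its first delay interval and starts too far away to capture in that interval. Its capture radius is assumed to be at least the distance the attacker can travel during the delay. For one defender, we construct a closed-form strategy that uses only the time and the delayed position, keeps the attacker in its initial attack region, and captures it within a bounded time. It follows that the one-attacker game has a saddle point for any number of such defenders and any closed target, convex or not. The value is the distance from the target to the intersection of the attack regions. Zhao, Yan, He and Duan gave this formula for planar convex targets, by an argument that treats the play after the first delay interval as delay-free. The condition on the capture radius is sharp: whenever it fails, there are an initial state and a two-point target outside the attack region that a single defender cannot protect.

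## I. Introduction

In a reach-avoid game, an attacker tries to enter a target while defenders try to intercept it. The geometric method of Isaacs [1] solves such games through the attack region, the set of points that the attacker can reach along a straight line before any defender can interfere. That the attacker can reach these points is immediate. The substance of the method is the converse: a defender who does not know the attacker's plan can deny it anything better.

The converse is well understood for faster defenders that see the current state. For convex targets it has been verified through the Hamilton-Jacobi-Isaacs equation [3], [4]. Confinement to the initial region, which handles arbitrary targets, goes back to work on lifeline games [5]. Dorothy et al. [6] gave a position feedback for point capture that confines the attacker to any neighborhood of the Apollonius disk. Huang et al. [7], [8] proved exact confinement with a positive capture radius, using the attacker's current velocity.

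Games with information delay also have a long history [9], [10], and two recent papers are close to the present one. Ivanov and Koshkin [11] showed that, for convex targets, defenders lose nothing by changing their headings only at discrete times. They require update intervals shorter than $r/\bar v_D$, where $r$ is the capture radius and $\bar v_D$ the defender's speed, and each update uses the current state. Zhao, Yan, He and Duan [2] formulated the game studied here, in which the defender always sees the attacker's position $\tau$ time units late. They computed the attack region and proved its convexity in the plane. Their main theorem [2, Theorem 2] states that, for a planar convex target and $r>\bar v_A\tau$, where $\bar v_A$ is the attacker's speed, heading for the point of the region nearest to the target is a subgame-perfect equilibrium.

The proof in [2] treats the play after time $\tau$ as a standard reach-avoid game. It therefore solves a game in which the attacker has a head start and the defender afterwards sees the current state. This bounds what a delayed defender can achieve, but it does not show that the bound is attained, because the attacker can always maneuver unseen during the last $\tau$ time units. Applying the delay-free results to the observed position, with the reduced radius $r-\bar v_A\tau$, gives a strictly larger region (Section V).

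This article makes the following contributions. The first two hold under the conditions of [2] on speeds, radii and initial positions, with equality now allowed in $r\ge\bar v_A\tau$.

1. We construct a strategy with which one delayed defender confines the attacker exactly to the attack region and captures it within an explicit time, in every dimension $n\ge2$ (Theorem 1).
2. We obtain a saddle point and the value of the one-attacker game under the delayed information pattern, for every closed target and any number of heterogeneous defenders. The defenders need not observe or predict one another (Theorems 2 and 4).
3. We show that the threshold $\tau\le r/\bar v_A$ is sharp for every speed ratio. Beyond it, the attack region fails to decide the one-on-one game for some initial states and targets (Theorem 3).

Section II states the game. Section III treats one defender and Section IV treats teams. Section V gives numerical examples, and Section VI concludes.

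## II. Problem Formulation

An attacker $A$ and defenders $D_1,\dots,D_N$ move in $\mathbb R^n$, $n\ge2$, as single integrators with maximum speeds $\bar v_A$ and $\bar v_{D_i}$. Their trajectories $x_A(\cdot)$ and $x_{D_i}(\cdot)$ are curves on $[0,\infty)$ with these Lipschitz constants, starting from $x_A^0$ and $x_{D_i}^0$. The capture time $t_f\le\infty$ is the first time at which $\|x_{D_i}(t)-x_A(t)\|\le r_i$ for some $i$.

Defender $D_i$ has a delay $\tau_i>0$. A *strategy* $\Gamma_i$ assigns a trajectory of $D_i$ to every trajectory of $A$, subject to one rule: if two trajectories of $A$ agree on $[0,t]$, the responses agree on $[0,t+\tau_i]$. Delayed observations of teammates add nothing, since their motion is determined by the earlier motion of $A$. We write $\Gamma=(\Gamma_1,\dots,\Gamma_N)$.

Let $\varphi:\mathbb R^n\to\mathbb R$ be lower semicontinuous. The attacker minimizes, and the defenders maximize,

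$$J(x_A,\Gamma)=\inf_{0\le t\le t_f}\varphi(x_A(t)).\tag{1}$$

The cost in [2] is the case $\varphi=\operatorname{dist}(\cdot,\mathcal T)$ with a convex target $\mathcal T\subset\mathbb R^2$. For any nonempty closed target $\mathcal T$, we say that $A$ wins if it reaches $\mathcal T$ no later than $t_f$.

A pair $(x_A^*,\Gamma^*)$ is a *saddle point* with value $V$ if

$$J(x_A^*,\Gamma)\le V\le J(x_A,\Gamma^*)\qquad\text{for all }x_A\text{ and }\Gamma.\tag{2}$$

The right inequality ranges over all trajectories. It therefore covers an attacker that sees the current state and knows $\Gamma^*$.

**Assumption 1** (Parameters and Initial State). For every $i$:

1. $D_i$ is at rest on $[0,\tau_i]$;
2. $\bar v_{D_i}>\bar v_A>0$;
3. $\|x_{D_i}^0-x_A^0\|>r_i+\bar v_A\tau_i$;
4. $r_i\ge\bar v_A\tau_i$.

Condition 1 says that a defender waits for its first observation, and condition 3 excludes capture while it waits. Condition 4 says that a defender standing at the observed position captures $A$. Assumption 1 is in force throughout, except where condition 4 is explicitly dropped.

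## III. One-Attacker-One-Defender Game with Information Delay

In this section $N=1$ and the index $i$ is dropped. We place the origin at $x_A^0$ and set

$$\alpha=\frac{\bar v_D}{\bar v_A},\quad \beta=\alpha-1,\quad \ell=\bar v_A\tau,\quad d=x_D^0,\quad c=\|d\|,\quad b=\alpha\ell-r.$$

We rescale time so that the speeds are $1$ and $\alpha$ and the delay is $\ell$. Assumption 1 gives $\alpha>1$, $r\ge\ell$ and $c>r+\ell$. The attack region of [2, Lemma 3] is

$$\mathcal R=\{y\in\mathbb R^n:\ \|y-d\|\ge\alpha\|y\|-b\}.\tag{3}$$

The main case is $b>0$, that is, $r/\bar v_D<\tau\le r/\bar v_A$. In this case we also rescale lengths and times by a common factor so that $b=\beta$. Then

$$r=1+\alpha(\ell-1),\qquad \ell\ge1,\qquad c>2,\tag{4}$$

where $\ell\ge1$ is equivalent to $r\ge\ell$.

### A. Analysis of the Attack Region

**Lemma 1** (Geometry of the Attack Region). *For each unit vector $e$ there is exactly one $T=T(e)>0$ with $\|Te-d\|=\alpha T-b$. Denote this common value by $\sigma=\sigma(e)$. The function $T$ is smooth, and*

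$$\ell<T_-:=\frac{c+b}{\alpha+1}\le T\le T_+:=\frac{c+b}{\beta},\qquad \sigma>T.\tag{5}$$

*The set $\mathcal R=\{\rho e:\|e\|=1,\ 0\le\rho\le T(e)\}$ is compact and convex. Define*

$$f(e)=\frac{Te-d}{\sigma},\qquad \kappa=\max_e\frac{\alpha T}{\sigma}<\alpha,\qquad \Delta=\alpha^2-\kappa^2 .$$

*Then, along every differentiable curve of unit vectors $e$,*

$$\alpha\|\dot f\|\le\kappa\|\dot e\|,\qquad -f\cdot d\ge\frac{c\sqrt\Delta}{\alpha}.\tag{6}$$

*Proof.* The function $\rho\mapsto\alpha\rho-b-\|\rho e-d\|$ increases with slope at least $\beta$. At $\rho=\ell$ it equals $r-\|\ell e-d\|<0$. This gives $T$ and the radial description of $\mathcal R$. The bounds on $T$ follow from $c-T\le\sigma\le c+T$ and $c>r+\ell$. Moreover,

$$\sigma-T=\beta T-b>\beta\ell-b=r-\ell\ge0 .$$

In particular $\sigma>0$, so $T$ is smooth by the implicit function theorem.

If $b\le0$, then $\mathcal R$ is the set on which the convex function $(\alpha\|y\|-b)^2-\|y-d\|^2$ is nonpositive. If $b>0$, consider instead the convex function

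$$\alpha(\|y\|^2-1)+\alpha\beta(\|y\|-1)_+^2+1-\|y-d\|^2,$$

where $a_+=\max\{a,0\}$. For $\|y\|\ge1$ it equals $(\alpha\|y\|-b)^2-\|y-d\|^2$. For $\|y\|<1$ it is negative because $c>2$, and $y\in\mathcal R$ because $T>1$. So $\mathcal R$ is convex in both cases.

Differentiating $Te=d+\sigma f$ and taking squared norms gives

$$\dot T^2+T^2\|\dot e\|^2=\alpha^2\dot T^2+\sigma^2\|\dot f\|^2,$$

whence $\sigma\|\dot f\|\le T\|\dot e\|$. Finally, $T^2=\|d+\sigma f\|^2$ gives

$$-f\cdot d=\frac{c^2+\sigma^2-T^2}{2\sigma}\ge\frac{c\sqrt{\sigma^2-T^2}}{\sigma}\ge\frac{c\sqrt\Delta}{\alpha}.\qquad\blacksquare$$

Convexity in the plane is [2, Theorem 1]. The first inequality in (6) is the delayed counterpart of [7, Lemma 8]. The next lemma is the attacker's half of the solution, and it is also contained in [2].

**Lemma 2** (Straight Runs of the Attacker). *Suppose that $A$ runs at full speed straight to a point $y\in\mathcal R$. Then no trajectory of $D$ that is at rest on $[0,\ell]$ captures $A$ before it arrives.*

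*Proof.* Let $y=\|y\|e$ and $t<\|y\|\le T(e)$. If $t\le\ell$, the distance between the players is at least $c-\ell>r$. Otherwise it is at least

$$\|te-d\|-\alpha(t-\ell)>\alpha t-b-\alpha(t-\ell)=r.\qquad\blacksquare$$

### B. Optimal Strategies

At time $t+\ell$ the defender observes $g=x_A(t)$, and the true position of $A$ lies within distance $\ell$ of $g$. We prescribe the defender's position as a function $P(g)$, called the *guard map*. It must be $\alpha$-Lipschitz, and the capture ball around $P(g)$ must cover every point of $\partial\mathcal R$ within distance $\ell$ of $g$. Guarding a curve by following a Lipschitz image of the opponent is a familiar device; see, e.g., [12]. Here a whole piece of the boundary has to be covered at once.

Write $g=\rho e$ with $\rho=\|g\|$, and define

$$H(g)=d+\alpha\rho f(e),\qquad H(0)=d.\tag{7}$$

This is a positional form of the classical response [5], [7], in which the defender heads for the boundary point that the attacker is heading for. **If $b\le0$, we take $P=H$.**

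If $b>0$, then $H(Te)=Te+bf$, so the defender would overshoot the boundary point. We therefore replace $H$, before that point is reached, by an inversion in a sphere that varies with $\rho$. For $z\ge0$ put

$$T_z=1+z,\quad \sigma_z=1+\alpha z,\quad w_z=1+(\alpha+1)z,\quad K_z=\frac{\alpha\sigma_z}{T_z},\quad \varrho(z)=z+\frac z{w_z}.\tag{8}$$

The function $K_z$ is increasing, with values in $[\alpha,\alpha^2)$. Dropping the subscripts, direct expansion gives

$$\begin{gathered}\alpha T-\sigma=\beta,\qquad \alpha\sigma-T=\beta w,\qquad \sigma^2-T^2=\beta z(1+w)=\beta w\varrho,\\ T\sigma=w+\alpha z^2,\qquad T-\varrho=\frac{\sigma}{w},\qquad \sigma-\alpha\varrho=\frac{T}{w},\qquad \varrho'=1+\frac1{w^{2}}.\end{gathered}\tag{9}$$

The inverse of $\varrho$ is

$$\zeta(\rho)=\frac{(\alpha+1)\rho-2+\sqrt{4+(\alpha+1)^2\rho^2}}{2(\alpha+1)},$$

and $\zeta(\rho)\ge\rho/2$ because $\varrho(z)\le2z$.

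Let $Z(e)=T(e)-1>0$, so that $T(e)=T_{Z(e)}$ and $\sigma(e)=\sigma_{Z(e)}$. We cover $\mathbb R^n$ by a closed inner zone and a closed outer zone,

$$\mathcal I=\{\rho e:\ \rho\le\varrho(Z(e))\},\qquad \mathcal O=\{\rho e:\ \rho\ge\varrho(Z(e))\}.$$

For $g\in\mathcal O$ set

$$K=K_{\zeta(\rho)},\quad q=K-1,\quad u=d+qg,\quad k=\frac{Kc^2}{\|u\|^2},\quad \lambda=\frac{k-1}{q}=\frac{c^2-2g\cdot d-q\rho^2}{\|u\|^2}.\tag{10}$$

**If $b>0$, we take**

$$P(g)=\begin{cases}H(g),&g\in\mathcal I,\\ g+\lambda_+u,&g\in\mathcal O.\end{cases}\tag{11}$$

Lemmas 3–5 concern the case $b>0$.

**Lemma 3** (Consistency of the Guard Map). *Let $g\in\mathcal O$ and $z=\zeta(\rho)$. Then $u\ne0$ and*

$$k\le\frac{\alpha T_z}{\sigma_z}\le\kappa,\qquad \lambda\le\frac{T_z}{\sigma_zw_z}\le1.\tag{12}$$

*If $\lambda\ge0$, then $\|u\|\le\alpha c$ and $\rho\le(\alpha+1)c/\beta$. The two formulas in (11) agree on $\mathcal I\cap\mathcal O$, and $P$ is locally Lipschitz.*

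*Proof.* The function

$$h(z)=\frac{c^2+T_z^2-\sigma_z^2}{2T_z}=\frac{c^2}{2T_z}-\frac{\beta z}{2}\Big(1+\frac{\sigma_z}{T_z}\Big)$$

is decreasing, and $e\cdot d=h(Z(e))$ by the law of cosines. On $\mathcal O$ we have $z\ge Z(e)$, so $e\cdot d\ge h(z)$.

Write $T,\sigma,w$ for $T_z,\sigma_z,w_z$. By (9), $q=\beta w/T$ and $q\rho=(\sigma^2-T^2)/T$. Thus $2h(z)=c^2/T-q\rho$, and

$$\|u\|^2=c^2+2q\rho\,e\cdot d+q^2\rho^2\ge c^2\Big(1+\frac{q\rho}{T}\Big)=\frac{c^2\sigma^2}{T^2}.$$

Hence $k\le\alpha T/\sigma$ and $\lambda\le(\beta/\sigma)/q=T/(\sigma w)$. Also $\alpha T/\sigma\le\kappa$, because $T_z/\sigma_z$ is decreasing and $z\ge Z(e)$. If $\lambda\ge0$, then $\|u\|^2\le Kc^2\le\alpha^2c^2$. The bound on $\rho$ then follows from $\beta\rho-c\le\|u\|$.

On $\mathcal I\cap\mathcal O$ we have $z=Z(e)$, so $\lambda=T/(\sigma w)$ and $d=Te-\sigma f$. Then $u=(\sigma/T)(\sigma e-Tf)$, and (9) gives

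$$\lambda u=\frac{\sigma e-Tf}{w}=(T-\rho)e-(\sigma-\alpha\rho)f=H(g)-g .$$

Each formula in (11) is locally Lipschitz on a neighborhood of its zone. A segment joining the two zones meets $\mathcal I\cap\mathcal O$. So $P$ is locally Lipschitz. $\blacksquare$

**Lemma 4** (Speed Reserve in the Outer Zone). *Let $Q(g)=g+\lambda u$, which is smooth near $\mathcal O$. At every $g\in\mathcal O$ with $\lambda\ge0$, its Jacobian satisfies*

$$\|Q'(g)\|\le L:=\alpha-\frac{(\alpha-\kappa)(c-2)^2}{2c^2}<\alpha.\tag{13}$$

*Proof.* First regard $g$ and $q=K-1$ as independent variables. Let $W=I_n-2uu^\top/\|u\|^2$, an orthogonal matrix. From $Q=(Kc^2u/\|u\|^2-d)/q$ we get $\partial_gQ=kW$. From the last expression in (10),

$$\partial_qQ=\lambda g-\frac{\rho^2+2\lambda\,g\cdot u}{\|u\|^2}\,u=W\Big(\lambda g+\frac{\rho^2u}{\|u\|^2}\Big).$$

The identity $\|u-qg\|^2=c^2=k\|u\|^2/K$ gives $2g\cdot u=(1-\lambda)\|u\|^2/K+q\rho^2$. Using $k=1+q\lambda$, we obtain

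$$\|\partial_qQ\|^2=\rho^2\Big(\lambda^2+\frac{\lambda(1-\lambda)}K+\frac{k\rho^2}{\|u\|^2}\Big)=\frac{\rho^2k}{K}\Big(\lambda+\frac{k\rho^2}{c^2}\Big).$$

Let $z=\zeta(\rho)$ and drop the subscripts. By (12), (9) and $c>2$,

$$\|\partial_qQ\|^2\le\frac{\rho^2T^3}{\sigma^3}\Big(\frac1w+\frac{\alpha\rho^2}4\Big),\qquad \frac{\mathrm dq}{\mathrm d\rho}=\frac{\alpha\beta}{T^2}\,\frac{w^2}{1+w^2},\qquad \rho=\frac{z(1+w)}w .$$

Put $\chi=(1+w)^2/(2(1+w^2))$. Since $w\ge1$, we have $(1+w)/(1+w^2)\le\chi$. Together with $T\sigma=w+\alpha z^2$, this gives

$$\Big(\|\partial_qQ\|\frac{\mathrm dq}{\mathrm d\rho}\Big)^2\le\Big(\frac{\alpha\beta z}{\sigma}\Big)^2\frac1{T\sigma}\Big(\frac{w(1+w)^2}{(1+w^2)^2}+\alpha z^2\chi^2\Big)\le\Big(\frac{\alpha\beta z}{\sigma}\Big)^2\chi^2 .$$

Now $\alpha\beta z/\sigma=\alpha-\alpha T/\sigma$. The chain rule and (12) therefore yield

$$\|Q'(g)\|\le\frac{\alpha T}\sigma+\chi\Big(\alpha-\frac{\alpha T}\sigma\Big)\le\alpha-(1-\chi)(\alpha-\kappa).$$

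Finally, $z\ge T_--1=(c-2)/(\alpha+1)$, so $w\ge c-1$ and

$$1-\chi=\frac{(w-1)^2}{2(1+w^2)}\ge\frac12\Big(\frac{w-1}{w+1}\Big)^2\ge\frac{(c-2)^2}{2c^2}.\qquad\blacksquare$$

A fixed guard map does not capture an attacker that stands still. To force capture, we shrink the map during play. For either sign of $b$, define

$$P_s(g)=sP(g/s)\quad(s>0),\qquad P_0=\lim_{s\downarrow0}P_s .$$

If $b\le0$, then $P_s(g)=sd+\alpha\rho f(e)$. If $b>0$, then $P(g)-g$ is continuous and compactly supported by Lemma 3, so $P_0(g)=g$. In both cases the limit is uniform in $g$.

**Lemma 5** (Covering Property). *Let $b>0$ and $0<s\le1$. If $y\notin\operatorname{int}\mathcal R$ and $\|y-g\|\le1$, then $\|y-P_s(g)\|\le1$.*

*Proof.* First let $s=1$, and put $z=\|y\|-1$. The hypotheses give $0<z\le\rho$ and $\|y-d\|\le\sigma_z$.

Let $p=a_1g+a_2d$ and $\mu=a_1+a_2-1$. For every $x\in\mathbb R^n$,

$$\|x-p\|^2=a_1\|x-g\|^2+a_2\|x-d\|^2-\mu\|x\|^2+C,\qquad C=\|p\|^2-a_1\rho^2-a_2c^2.\tag{14}$$

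If $a_1,a_2\ge0$, taking $x=y$ gives

$$\|y-p\|^2-1\le\psi(z):=C+a_2(\sigma_z^2-1)-\mu(T_z^2-1).\tag{15}$$

*Outer zone.* If $\lambda\le0$, then $P(g)=g$ and there is nothing to prove. Otherwise $P(g)=kg+\lambda d$, so we take $a_1=k$, $a_2=\lambda$ and $\mu=\lambda K$. By (10),

$$C=\lambda\big(2g\cdot u+\lambda\|u\|^2-q\rho^2-c^2\big)=0 .$$

Hence

$$\psi(z)=\lambda z\big(\alpha(2+\alpha z)-K(2+z)\big)=\lambda z(2+z)\big(K_{z/2}-K_{\zeta(\rho)}\big)\le0,$$

because $z/2\le\rho/2\le\zeta(\rho)$.

*Inner zone.* Let $Z=Z(e)$, and write $T,\sigma,w$ for $T_Z,\sigma_Z,w_Z$. Then $H(g)=a_1g+a_2d$ with

$$a_1=\frac{\alpha T}\sigma,\qquad a_2=1-\frac{\alpha\rho}\sigma\ge\frac T{\sigma w}>0,\qquad \mu=\frac{\alpha(T-\rho)}\sigma .$$

Evaluate (14) at $x=Te$, where $\|x-p\|=\sigma-\alpha\rho$. With (9), this gives

$$C=\frac{\alpha\rho}\sigma\big(T(T-\rho)-\sigma(\sigma-\alpha\rho)\big)=\frac{\alpha\beta}\sigma\,\rho w\big(\rho-\varrho(Z)\big).$$

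Substituting in (15),

$$\frac\sigma{\alpha\beta}\,\psi(z)=\rho w\big(\rho-\varrho(Z)\big)+2(Z-\rho)z+\big(w-(\alpha+1)\rho\big)z^2 .$$

Since $\rho\le\varrho(Z)$, the leading coefficient is at least $w-(\alpha+1)\varrho(Z)=1/w>0$, and the value at $z=0$ is nonpositive. The value at $z=\rho$ is $-(\alpha+1)\rho(\rho-Z)^2\le0$. By convexity, $\psi\le0$ on $[0,\rho]$.

*General $s$.* By convexity of $\mathcal R$, there is a unit vector $\nu$ with $\nu\cdot x\le\nu\cdot y$ for all $x\in\mathcal R$. Since $\mathcal R$ contains the unit ball, $\nu\cdot y\ge1$, and hence $\nu\cdot g\ge0$. So the point $y'=y+(1/s-1)g$ satisfies $\nu\cdot y'\ge\nu\cdot y$ and lies outside $\operatorname{int}\mathcal R$. Also $\|y'-g/s\|=\|y-g\|\le1$. The case $s=1$ gives $\|sy'-P_s(g)\|\le s$. Adding $\|y-sy'\|=(1-s)\|y-g\|\le1-s$ completes the proof. $\blacksquare$

We can now state the strategy. Let

$$\varepsilon_0=\frac{\Delta^{3/2}}{4\alpha^2c}\ \text{ if }b\le0,\qquad \varepsilon_0=\min\Big\{\frac{\Delta^{3/2}}{4\alpha^2c},\ \frac{\beta(\alpha-L)}{4c(\alpha+1)^2}\Big\}\ \text{ if }b>0.\tag{16}$$

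The strategy $\Gamma^*$ keeps $D$ at $d$ until time $\ell$. For $t\ge0$ it sets

$$x_D(t+\ell)=P_{s(t)}\big(x_A(t)\big),\qquad s(t)=\Big(1-\varepsilon_0\big(t-\|x_A(t)\|\big)\Big)_+.\tag{17}$$

The quantity $t-\|x_A(t)\|$ is the time that $A$ has lost by not running straight at full speed. It is nondecreasing, and the defender spends it on shrinking the guard map.

**Lemma 6** (Admissibility). *Each $P_s$, $0\le s\le1$, is $\alpha$-Lipschitz. The rule (17) is a strategy of $D$; in particular, it respects the speed bound $\alpha$.*

*Proof.* Let $g(\cdot)=\rho(\cdot)e(\cdot)$ be any $1$-Lipschitz curve on an interval. Let $0\le\varepsilon\le\varepsilon_0$, and let $s(\cdot)>0$ be Lipschitz with $\dot s=-\varepsilon(1-\dot\rho)$. We claim that $X(t)=P_{s(t)}(g(t))$ is $\alpha$-Lipschitz.

The curve $X$ is locally Lipschitz. Two Lipschitz curves have equal derivatives at almost every time at which they coincide. It therefore suffices to bound the derivative of each formula for $X$, almost everywhere on the set of times where that formula applies. Write $\hat g=g/s$.

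*Times with $g=0$.* Here $X=sd$, and $\dot\rho=0$ almost everywhere. So $\|\dot X\|=\varepsilon c\le\alpha$.

*Times with $g\neq0$, where either $b\le0$ or $\hat g\in\mathcal I$.* Here $X=sd+\alpha\rho f$, so

$$\dot X=\omega-\varepsilon(1-\dot\rho)d,\qquad \omega=\alpha\dot\rho f+\alpha\rho\dot f .$$

Put $\xi=1+\dot\rho\in[0,2]$. We have $f\cdot\dot f=0$ and $\rho^2\|\dot e\|^2\le1-\dot\rho^2\le2\xi$. By (6),

$$\|\omega\|^2\le\alpha^2-\Delta(1-\dot\rho)\xi,\qquad -\omega\cdot d\le\alpha c\big(\xi+\sqrt{2\xi}\big)-c\sqrt\Delta .$$

Therefore

$$\|\dot X\|^2-\alpha^2\le(1-\dot\rho)\Big[-\Delta\xi+2\varepsilon\alpha c\big(\xi+\sqrt{2\xi}\big)-2\varepsilon c\sqrt\Delta+2\varepsilon^2c^2\Big].$$

By (16) and $\Delta\le\alpha^2$, we have $2\varepsilon\alpha c\le\Delta/2$. Also $2\varepsilon\alpha c\sqrt{2\xi}\le\Delta\xi/2+4\varepsilon^2\alpha^2c^2/\Delta$. So the bracket is at most

$$2\varepsilon c\Big(\frac{3\varepsilon c\alpha^2}{\Delta}-\sqrt\Delta\Big)\le0 .$$

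*Times with $b>0$ and $\hat g\in\mathcal O$.* If $\lambda(\hat g)\le0$, then $X=g$ and $\|\dot X\|\le1$. Otherwise

$$\dot X=Q'(\hat g)\dot g+\dot s\big(Q(\hat g)-Q'(\hat g)\hat g\big).$$

Lemmas 3 and 4 give

$$\|Q(\hat g)-Q'(\hat g)\hat g\|\le(\alpha+1)\|\hat g\|+\alpha c\le\frac{2c(\alpha+1)^2}{\beta}.$$

Since $|\dot s|\le2\varepsilon$, (16) gives $\|\dot X\|\le L+4\varepsilon c(\alpha+1)^2/\beta\le\alpha$.

This proves the claim. Taking $\varepsilon=0$ and letting $g(\cdot)$ run along a segment shows that $P_s$ is $\alpha$-Lipschitz for $s>0$. The same then holds for the limit $P_0$.

In (17), the claim applies as long as $s>0$. Once $s$ reaches $0$ it stays there, and the trajectory is continuous at that instant. So $x_D$ is $\alpha$-Lipschitz, and $x_D(\ell)=P(0)=d$. Finally, $x_D(t+\ell)$ depends on the attacker's motion only through $x_A(t)$. $\blacksquare$

### C. Equilibrium Verification

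**Theorem 1** (Confinement and Capture under Delay). *Under Assumption 1, let $D$ use (17). Then every trajectory of $A$ is captured at a time*

$$t_f\le\ell+T_++1/\varepsilon_0 .$$

*Moreover, $x_A(t)\in\operatorname{int}\mathcal R$ for $t<t_f$, and $x_A(t_f)\in\mathcal R$.*

*Proof.* Up to time $\ell$ no capture occurs, and $A$ is in $\operatorname{int}\mathcal R$ by (5). For $t\ge0$ write $g=x_A(t)$, $y=x_A(t+\ell)$ and $s=s(t)$, so that $\|y-g\|\le\ell$. We show that

$$t+\ell<t_f\quad\Longrightarrow\quad s>0\ \text{ and }\ y\in\operatorname{int}\mathcal R.\tag{18}$$

Suppose $b>0$. If $s=0$, then $D$ is at $g$, and $\|y-g\|\le\ell\le r$ means capture. If $s>0$ and $y\notin\operatorname{int}\mathcal R$, put $g'=y+(g-y)/\ell$. Then $\|y-g'\|\le1$ and $\|g'-g\|\le\ell-1$. Lemmas 5 and 6 and (4) give

$$\|y-P_s(g)\|\le\|y-P_s(g')\|+\alpha\|g'-g\|\le1+\alpha(\ell-1)=r,$$

which again means capture. This proves (18) for $b>0$.

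Suppose $b\le0$. Let $\gamma(y)=\|y\|/T(y/\|y\|)$ and $\gamma(0)=0$. This function is continuous, and $\operatorname{int}\mathcal R=\{\gamma<1\}$. If $\gamma(y)=s$, then $y=sT(e)e$ for some unit vector $e$, and $P_s(y)=y+sbf(e)$. In that event,

$$\|y-P_s(g)\|\le|b|+\alpha\ell=r,$$

which means capture. At $t=0$ we have $\gamma(y)<1=s$. By continuity, $\gamma(y)<s\le1$ persists until capture. This proves (18) for $b\le0$.

Now let $t_1=T_++1/\varepsilon_0$, and suppose $t_1+\ell<t_f$. Then $x_A(t_1)\in\mathcal R$, so $\|x_A(t_1)\|\le T_+$ and $s(t_1)=0$. This contradicts (18), and the time bound follows. Since $\mathcal R$ is closed, $x_A(t_f)\in\mathcal R$. $\blacksquare$

**Theorem 2** (Saddle Point under Delay). *Let Assumption 1 hold, let $\varphi$ be lower semicontinuous, and let $y^*$ minimize $\varphi$ on $\mathcal R$. Let $x_A^*$ run straight to $y^*$ at full speed and then stop. Then $(x_A^*,\Gamma^*)$ is a saddle point, with value*

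$$V=\min_{y\in\mathcal R}\varphi(y).$$

*In particular, $V=\operatorname{dist}(\mathcal R,\mathcal T)$ when $\varphi$ is the distance to a nonempty closed target $\mathcal T$.*

*Proof.* The minimum exists because $\mathcal R$ is compact. Lemma 2 gives the left inequality in (2), and Theorem 1 gives the right one. $\blacksquare$

Lemma 2 holds even against a defender that knows the whole trajectory of $A$ in advance. Under Assumption 1, a permanent delay thus costs the defender exactly as much as the initial head start.

If $A$ runs straight to $T(e)e$ at full speed, then $s=1$ and $P=H$ until capture, since $T(e)-\ell\le Z(e)$ when $b>0$. So $D$ also runs straight toward that point, and we recover the equilibrium trajectories of [2]. The rule (17) supplies a proven response to every deviation from them.

Our equilibrium notion is (2), and we make no claim about the feedback law proposed in [2]. Since $D$ never knows the current state, a later pair of positions does not start a proper subgame. The defender can nevertheless restart (17) whenever its distance to the observed position exceeds $r+\ell$. Theorem 1 then confines $A$ to the region (3) built from that pair of points.

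### D. Sharpness of the Delay Threshold

We now drop condition 4 and keep the definitions of $\mathcal R$ and $T_-$.

**Theorem 3** (Failure beyond the Threshold). *Suppose that conditions 1–3 of Assumption 1 hold, that $0\le r<\ell$, and that*

$$r(c-T_-)<\ell\,T_-.\tag{19}$$

*Then there are a two-point target disjoint from $\mathcal R$ and two trajectories of $A$ such that, against every strategy of $D$, at least one of the trajectories reaches the target uncaptured.*

*For every $\alpha>1$ and $r<\ell$, condition (19) holds when $c$ is sufficiently close to $r+\ell$. If $\alpha r\le\ell$, it holds for all $c>r+\ell$.*

*Proof.* Put $e=d/c$, $T=T_-$, $t_0=T-\ell>0$ and $\sigma=c-T=\alpha T-b=r+\alpha t_0$. Condition (19) reads $r\sigma<\ell T$. The last two assertions follow because $(T,\sigma)\to(\ell,r)$ as $c\downarrow r+\ell$, and because $\sigma<\alpha T$.

Let $g_0=t_0e$ and $X_0=d-\alpha t_0e=(T+r)e$. We first find a point outside $\mathcal R$ that a defender at $X_0$, observing $g_0$, can no longer protect.

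For small $\delta>0$, choose $y$ with $\|y-g_0\|=\ell+\delta$ and $\|y-X_0\|=r+\alpha\delta$. This is possible because $n\ge2$ and $\|X_0-g_0\|=\ell+r$. The numbers

$$h_1=\ell+\delta-(y-g_0)\cdot e,\qquad h_2=r+\alpha\delta+(y-X_0)\cdot e$$

are nonnegative and sum to $(\alpha+1)\delta$. Computing the squared distance from $y$ to the line $\mathbb Re$ in two ways gives

$$h_1(2\ell+2\delta-h_1)=h_2(2r+2\alpha\delta-h_2).$$

Hence $(h_1,h_2)=\frac{(\alpha+1)\delta}{\ell+r}(r,\ell)+O(\delta^2)$. Moreover,

$$\|y\|^2=(T+\delta)^2-2t_0h_1,\qquad \|y-d\|^2=(\sigma+\alpha\delta)^2-2\alpha t_0h_2 .$$

It follows that

$$\alpha\|y\|-b-\|y-d\|=\frac{\alpha(\alpha+1)t_0(\ell T-r\sigma)}{(\ell+r)T\sigma}\,\delta+O(\delta^2).$$

Fix $\delta$ so small that this is positive, so that $y\notin\mathcal R$. Since $\alpha>1$, moving $y$ slightly toward $g_0$ gives a point $y_2\notin\mathcal R$ with $\|y_2-g_0\|>\ell$ and

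$$\theta:=\|y_2-X_0\|-r-\alpha(\|y_2-g_0\|-\ell)>0 .$$

Choose $\eta\in(0,\sigma)$ with $2\alpha(\alpha+1)t_0\eta<\theta^2$, and put $y_1=(T+\eta)e\notin\mathcal R$. The target is $\{y_1,y_2\}$.

For $i=1,2$, trajectory $i$ runs at full speed straight to $g_0$ and then straight to $y_i$. It arrives at time $t_i=t_0+\|y_i-g_0\|>T$. The two trajectories agree on $[0,t_0]$. So at time $T=t_0+\ell$, the defender occupies the same position $X$ against both. We claim that

$$\|y_i-X\|>r+\alpha(t_i-T)\quad\text{for at least one }i.\tag{20}$$

If the inequality fails for $i=1$, then $(X-X_0)\cdot e\le(\alpha+1)\eta$. The speed bound $\|X-d\|\le\alpha t_0$ then gives

$$\|X-X_0\|^2\le2\alpha t_0\,(X-X_0)\cdot e<\theta^2,$$

so the inequality holds for $i=2$.

Take $i$ as in (20). For $t<T$, the distance between the players is at least $c-t-\alpha(t-\ell)_+>r$. For $T\le t\le t_i$, it is at least

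$$\|y_i-X\|-(t_i-t)-\alpha(t-T)>r+\beta(t_i-t)\ge r .$$

So $A$ reaches $y_i$ uncaptured. $\blacksquare$

## IV. Multiplayer Games and Assignment with Information Delay

### A. One Attacker and Multiple Defenders

In the original coordinates, the attack region against $D_i$ is

$$\mathcal R_i=\Big\{y:\ \|y-x_{D_i}^0\|\ge\frac{\bar v_{D_i}}{\bar v_A}\|y-x_A^0\|-\bar v_{D_i}\tau_i+r_i\Big\}.\tag{21}$$

Let $\Gamma_i^*$ be the strategy (17) for the pair $(A,D_i)$. It uses no information about the other defenders.

**Theorem 4** (Value for Heterogeneous Defenders). *Let Assumption 1 hold, let $\varphi$ be lower semicontinuous, and let $y^*$ minimize $\varphi$ on $\bigcap_i\mathcal R_i$. The full-speed straight run to $y^*$ and $(\Gamma_1^*,\dots,\Gamma_N^*)$ form a saddle point, with value*

$$V=\min_{y\in\mathcal R_1\cap\dots\cap\mathcal R_N}\varphi(y).$$

*These strategies capture every trajectory of $A$ within the smallest of the $N$ time bounds of Theorem 1. For a nonempty closed target $\mathcal T$, the defenders can prevent $A$ from winning if and only if $\mathcal T\cap\bigcap_i\mathcal R_i=\varnothing$.*

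*Proof.* The intersection is compact and contains $x_A^0$, so $y^*$ exists. By Lemma 2, no defender captures the straight run before it reaches $y^*$.

Conversely, fix any trajectory of $A$ and let each $D_i$ use $\Gamma_i^*$. Then $t_f$ is the smallest of the $N$ individual capture times. By Theorem 1, the trajectory lies in every $\mathcal R_i$ on $[0,t_f]$. This gives (2) and the time bound. The same two facts give the last assertion. $\blacksquare$

If $\varphi=\operatorname{dist}(\cdot,\mathcal T)$ with $\mathcal T$ convex and $V>0$, then at most $n$ defenders already secure $V$. Indeed, the convex sets $\mathcal R_1,\dots,\mathcal R_N$ and $\{\varphi<V\}$ have empty intersection. By Helly's theorem, so does a subfamily of at most $n+1$ of them. That subfamily must include $\{\varphi<V\}$, because every $\mathcal R_i$ contains $x_A^0$. The planar reduction to two defenders appears in [2], and Helly-type reductions are studied in [13].

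### B. Matching and Assignment

Consider attackers $A_1,\dots,A_M$ and a closed target $\mathcal T$, and let every pair $(A_j,D_i)$ satisfy Assumption 1. Let $\mathcal R_{ij}$ be the region (21) for that pair. By Theorem 4, a nonempty coalition $\mathcal C$ of defenders can by itself stop $A_j$ if and only if

$$\mathcal T\cap\bigcap_{i\in\mathcal C}\mathcal R_{ij}=\varnothing .$$

This certifies, under delayed information, the winning relations that enter the matching problem of [2, Section IV-B]. Suppose that each defender engages only its assigned attacker. Then any matching of disjoint winning coalitions to $m$ distinct attackers stops those $m$ attackers. We do not claim that a fixed matching is optimal among all team strategies.

## V. Numerical Examples

The examples below are planar, and their numbers come from evaluating the formulas above.

### A. Within the Threshold

The one-on-one example of [2] has $x_D^0=(-2,0)$, $x_A^0=(-2,-1)$, $\bar v_D=1$, $\bar v_A=0.5$ and $\tau=r=0.2$. Its target is the disk of radius $0.4$ about the origin. Here $b=0$, and $\mathcal R$ is the disk of radius $2/3$ about $(-2,-4/3)$. Theorem 2 gives

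$$V=\frac{\sqrt{52}-2}{3}-0.4\approx1.3370,$$

which is the cost reported there. In the two-defender example of [2], both defenders have $b>0$, so the guarantee comes from the map (11).

For a case at the threshold, take $\alpha=2$, $\ell=r=1$ and $d=(3,0)$. Then $T_-=4/3$ and $T_+=4$. The nonconvex target

$$\{y:\ y\cdot(1,0)\ge3/2\}\cup\{y:\ \|y\|\ge25/6\}$$

has value $1/6$, attained both at $(4/3,0)$ and at $(-4,0)$.

For comparison, apply delay-free confinement to the observed position with the radius $r-\ell$. This confines $A$ only to the $\ell$-neighborhood of $\{g:\|g-d\|\ge\alpha\|g\|+r-\ell\}$. In the direction of $d$, that neighborhood always extends $2\ell/(\alpha+1)$ beyond $\mathcal R$. In the present example it contains the target point $(2,0)$, so it does not certify a win.

### B. Beyond the Threshold

Take $\alpha=2$, $\ell=1$, $r=1/2$ and $d=(3,0)$. In the proof of Theorem 3, $g_0=(1/2,0)$ and $X_0=(2,0)$. The points $y_1=(1.5001,0)$ and $y_2=(1.45,0.7)$ both lie outside $\mathcal R$.

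To stop the run to $y_1$, the defender must be within $\sqrt{6\times10^{-4}}<0.025$ of $X_0$ at time $3/2$. To stop the turn toward $y_2$, it must then be at least $\theta>0.030$ away from $X_0$. No strategy protects both points.

## VI. Conclusion

Under Assumption 1, a faster defender with delayed observations can keep the attacker in its initial attack region and capture it within a bounded time. This gives the value and a decentralized saddle point of the one-attacker game for arbitrary closed targets, heterogeneous defenders and every dimension $n\ge2$. The condition $r\ge\bar v_A\tau$ cannot be weakened in a statement that covers all such targets and all initial states satisfying condition 3. The capture-time bound has not been optimized. The best guarantee for $r<\bar v_A\tau$ and optimal team play against several attackers remain open.
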